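# Identifying Causal Effects from Ancestral Graphs and Experiments: Polynomial Time for MAGs, Undecidable for PAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of an intervention must often be inferred from passive observations together with experiments on other sets of variables. Complete methods exist when the causal directed acyclic graph (DAG) is known. They also exist when only a partial ancestral graph (PAG) is known and the data are observational. We show that no complete method exists for a PAG together with arbitrary experiments. For strictly positive distributions, and finite ranges that are not fixed in advance, it is undecidable whether an effect is determined by a PAG, the observational distribution and finitely many experiments. This holds even for one treatment and one outcome, and for effects that the do-calculus identifies in one step in every DAG the PAG represents. In the same setting, which excludes selection bias, we give a necessary and sufficient polynomial-time criterion for identification from a maximal ancestral graph (MAG) and arbitrary experiments.

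## 1 INTRODUCTION

The experiment that would settle a policy question is often not one that has been run. We have passive observations, and perhaps trials that manipulated other combinations of variables. Whether these determine the effect of interest depends on what is assumed about the causal structure.

If the causal DAG is known, the question is settled. The do-calculus (Pearl 1995) is complete for observational data (Huang and Valtorta 2006, Shpitser and Pearl 2006), and remains complete for an arbitrary family of experiments (Lee et al. 2019, Kivva et al. 2022).

A DAG with latent variables, however, says much more than data can confirm. Zhang (2007) therefore reformulated the calculus for MAGs and for PAGs, the latter recording only what conditional independence tests reveal. His calculus accepts a step only if every represented DAG accepts it. He raised the possibility that it misses effects which each DAG identifies with the same result. For observational data the outcome was favourable. Jaber et al. (2019, 2022) obtained a complete algorithm and calculus, and Chen and Mooij (2026) extended them to selection bias. To our knowledge, no complete method has been published for a PAG together with an arbitrary family of experiments.

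In this paper we show that there is none. We use the usual notion of identifiability: all strictly positive models that agree on the data must agree on the effect, whatever the finite ranges of their variables. Given a MAG, this can be decided in polynomial time (Theorem 1). Given a PAG, it is undecidable (Theorem 2). Once experiments are admitted, a gap of the kind Zhang anticipated thus occurs in every sound calculus whose derivations can be checked mechanically.

The closest negative results concern the implication problem for conditional independence (Kühne and Yashfe 2022, Li 2023), especially for distributions that obey two Bayesian networks at once (Li 2024). Those proofs use deterministic relations among variables, which positivity forbids. We use Jensen's inequality instead, together with a device from the theory of probabilistic automata. Kivva et al. (2026) show that Pearl's rules are incomplete for a broader notion of identifiability. Our obstruction does not depend on the choice of rules.

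Section 2 fixes notation. Section 3 treats MAGs, and Section 4, which does not depend on it, treats PAGs. Section 5 gives a small example, and Section 6 discusses the scope of the results.

## 2 PRELIMINARIES

### 2.1 EXPERIMENTS AND IDENTIFIABILITY

A *model* consists of a DAG over observed variables $V$ and some latent variables, a finite range for each variable, and a distribution for each variable given its parents. Setting $Z\subseteq V$ to $z$ deletes the factors of $Z$ and yields a distribution $P_z$ of $V\setminus Z$. Throughout, the observational distribution $P(V)$ is strictly positive and there is no selection bias.

A *design* $\mathcal Z$ is a family of subsets of $V$. Its *data* are the distributions $P_z$, for all $Z\in\mathcal Z$ and all values $z$. Passive observation corresponds to $Z=\emptyset$.

**Definition 1 (identifiability).** Let $X,Y\subseteq V$ be disjoint. The effect $P_x(y)$ is *identifiable* from a class of DAGs and a design if any two models with DAGs in the class, the same observed ranges and the same data have the same $P_x(y)$. The two DAGs may differ.

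The *diagram* $G$ of a DAG is its latent projection, a graph on $V$ with directed and bi-directed edges. We write $G[S]$ for an induced subgraph, $\mathrm{pa}(S)$ for the parents of members of $S$, and $\mathrm{An}(S)\supseteq S$ for their ancestors. A set is *bi-connected* if it is connected by bi-directed edges lying inside it. A maximal bi-connected set is a *district*.

Let $Q[S]$ be the distribution of $S$ when all other observed variables are set, regarded as a function of a configuration of $V$. It is positive, since $Q[S]\ge P$. The following facts are standard (Tian and Pearl 2003):

- $Q[S]$ involves only $S\cup\mathrm{pa}(S)$, and is the product of $Q[E]$ over the districts $E$ of $G[S]$.
- If $v\in S$ has no child in $S$, then $\sum_v Q[S]=Q[S\setminus v]$.

For a bi-connected $S\subseteq T$, Tian and Pearl's procedure repeats two steps while updating a function $q$.

1. Replace $T$ by the ancestors of $S$ in $G[T]$, and sum $q$ over the deleted variables.
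2. List $T$ in topological order, and let $q_j$ be the sum of $q$ over all but the first $j$ variables. Replace $T$ by the district of $G[T]$ containing $S$, and $q$ by the product of $q_j/q_{j-1}$ over the retained positions $j$.

If the procedure ends at $S$, we say that $T$ *reduces to* $S$. This happens exactly when there is no *obstruction*: a bi-connected $F$ with $S\subsetneq F\subseteq T$, all of whose members are ancestors of $S$ in $G[F]$. Saying that $T$ reduces to $S$ includes the claim $S\subseteq T$.

**Proposition 1 (Lee et al. 2019, Kivva et al. 2022).** *Let $D$ be the set of ancestors of $Y$ in $G[V\setminus X]$. Then $P_x(y)$ is identifiable from the diagram $G$ and the design $\mathcal Z$ if and only if, for each district $S$ of $G[D]$, some $V\setminus Z$ with $Z\in\mathcal Z$ reduces to $S$ in $G$.*

### 2.2 MAGs AND PAGs

A path in a diagram is *inducing* if each interior vertex is a collider and an ancestor of an endpoint. The *MAG* of the diagram joins two vertices when there is an inducing path between them, or equivalently when no set m-separates them. The edge is $u\to v$ if $u\in\mathrm{An}(v)$, and is bi-directed if neither is an ancestor of the other. The MAG preserves ancestral relations and m-separations (Richardson and Spirtes 2002).

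A MAG represents all DAGs having that MAG. A *PAG* represents all DAGs with a given set of d-separations over $V$. Their MAGs have the same adjacencies and unshielded colliders, and the PAG shows a circle wherever their edge marks differ.

The *augmented graph* of $G[T]$, for $T=\mathrm{An}(T)$, is the undirected graph obtained by making $E\cup\mathrm{pa}(E)$ a clique for each district $E$ of $G[T]$. A set $C$ m-separates $u$ and $v$ exactly when it separates them in the augmented graph of $G[\mathrm{An}(\{u,v\}\cup C)]$ (Richardson 2003).

**Definition 2 (visibility; Zhang 2007).** An edge $u\to v$ of a MAG is *visible* if some vertex not adjacent to $v$ has a path into $u$ whose interior vertices, if any, are colliders and parents of $v$. Otherwise it is *invisible*.

**Proposition 2 (Zhang 2007, Lemma 1).** *If $u$ is an ancestor of $v$ and some inducing path between them is into $u$, then $u\to v$ is an invisible edge of the MAG.*

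## 3 IDENTIFICATION W.R.T. MAGs

Fix a MAG $M$, and let $D$ be the set of ancestors of $Y$ in $M[V\setminus X]$. For $S\subseteq V$, let $S^*$ consist of $S$ and all vertices with an invisible edge into a member of $S$.

Running the procedure of Section 2.1 in $M$ need not produce $Q[S]$, because invisible edges can hide confounding. Its output nevertheless has an invariance that suffices for our purpose. The auxiliary graph in the following proof is akin to the arid projection of Shpitser et al. (2018).

**Lemma 1.** *For any model with MAG $M$, there are functions $q_Z[S]$, for disjoint $Z,S\subseteq V$, such that:*

*(a) $q_Z[S]$ depends on the set $Z$ only through $Z\cap S^*$;*

*(b) $P_x(D)$ is the product of $q_X[S]$ over the districts $S$ of $M[D]$;*

*(c) if $V\setminus Z$ reduces to $S$ in $M$, the procedure run in $M$ turns $P_z$ into $q_Z[S]$.*

*Proof:* Let $G$ be the model's diagram and fix $Z$. For $v\notin Z$, let $c(v)$ be the district of $v$ in $G[\mathrm{An}(v)\setminus Z]$, with ancestors taken in $G$. Put $c(S)=\bigcup_{v\in S}c(v)$, and call $F$ *closed* if $c(F)=F$. Since $u\in c(v)$ implies $c(u)\subseteq c(v)$, every $c(S)$ is closed.

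Define a graph $H$ on $V\setminus Z$ as follows.

- It has $u\to v$ if $u\ne v$ and $u\in c(v)\cup\mathrm{pa}_G(c(v))$.
- It has $u\leftrightarrow v$ if neither is an ancestor of the other in $G$, and $c(u)\cup c(v)$ is bi-connected in $G$.

Each edge comes from an inducing path, so $H$ is a subgraph of $M$. Writing $q$ for $q_Z$, set
$$q[S]=\prod_{E\text{ a district of }H[S]}\frac{Q[c(E)]}{Q[c(E)\setminus E]}.$$
By Proposition 2, the district of $v$ in $G[\mathrm{An}(v)]$ lies in $\{v\}^*$. So the sets $c(v)$ for $v\in S$ depend only on $Z\cap S^*$, which proves (a).

Suppose $u\leftrightarrow v$ in $H$ and $v\in c(t)$. Then $c(u)\cup c(t)$ is bi-connected and $t\notin\mathrm{An}(u)$. Hence
$$u\in c(t)\quad\text{or}\quad u\leftrightarrow t\text{ in }H.\tag{1}$$
It follows that $c(E)\setminus E$ is closed whenever $E$ is a district of $H[F]$ with $F$ closed. Indeed, if $t\in c(E)\setminus E$ and $c(t)$ met $E$, then (1) would give $E\subseteq c(t)$. But $t$ is a proper ancestor of a member of $E$.

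Next we show by induction on $|F|$ that
$$q[F]=Q[F]\quad\text{for closed }F.\tag{2}$$
If $G[F]$ has several districts, each is closed and both sides factor over them. Otherwise consider the $v\in F$ for which $c(v)$ is maximal under inclusion. These sets cover $F$. If two of them have a bi-connected union, maximality prevents either vertex from being an ancestor of the other, so the two are spouses in $H$. All these vertices therefore lie in one district $E$ of $H[F]$, and $c(E)=F$. Since $F\setminus E$ is closed,
$$q[F]=q[E]\,q[F\setminus E]=\frac{Q[F]}{Q[F\setminus E]}\,Q[F\setminus E]=Q[F].$$

For $Z=X$, the set $D$ is closed and its parents in $G$ lie in $D\cup X$. Thus $P_x(D)=Q[D]=q[D]$. As $H$ is a subgraph of $M$, this proves (b).

For (c), call $T$ *regular* if each district of $H[T]$ is also a district of $H[F]$ for some closed $F$. We claim that if $T$ is regular and $v\in T$ has no child in $H[T]$, then $T\setminus v$ is regular and
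$$\sum_v q[T]=q[T\setminus v].\tag{3}$$
Let $E$ be the district of $v$ in $H[T]$. By the definition of $H$, the variable $v$ occurs in $q[T]$ only in the numerator $Q[c(E)]$. It also has no child in $G[c(E)]$, and $F'=c(E)\setminus v$ is closed. No bi-directed edge of $H$ joins $E$ to $c(E)\setminus E$. So the districts of $H[E\setminus v]$ are districts of $H[F']$, and by (2),
$$\sum_vQ[c(E)]=Q[F']=q[E\setminus v]\;Q[c(E)\setminus E].$$
This proves the claim.

The procedure starts from the regular set $V\setminus Z$ and the function $P_z=q[V\setminus Z]$. By (3), step 1 turns $q[T]$ into $q[T']$, where $T'$ is the new set. In step 2, (3) gives $q_j=q[T_j]$, where $T_j$ consists of the first $j$ variables. Since $q[T_j]=q[T_j\cap T']\,q[T_j\setminus T']$, the product telescopes to $q[T']$. Both steps preserve regularity. □

For the converse we need a single diagram that confounds every invisible parent of $S$ with $S$. Invisible edges cannot in general all be confounded at once, but one edge per parent can.

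**Lemma 2.** *Fix $S\subseteq V$ and a topological order of $M$. For each $v$ with an invisible edge into $S$, let $\varphi(v)$ be the last member of $S$ that receives such an edge from $v$. Adding all edges $v\leftrightarrow\varphi(v)$ to $M$ gives a diagram $G$ whose MAG is $M$.*

*Proof:* We first note a property of $M$.

(†) If $v\to s$ is invisible, every parent of $v$ is a parent of $s$, and every spouse of $v$ is a spouse of $s$ or has an invisible edge into $s$.

Any $u$ with an edge into $v$ is adjacent to $s$, by invisibility. Since $M$ is ancestral, the edge is $u\to s$ if $u\to v$, and it is never $s\to u$. Suppose $u\leftrightarrow v$ and $u\to s$ is visible. Its witnessing path, cut at $v$ or extended to $v$, would make $v\to s$ visible. This proves (†).

The graphs $G$ and $M$ have the same ancestral relations. It therefore suffices to show that they have the same augmented graph on each $T=\mathrm{An}(T)$.

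Let $E$ be a district of $M[T]$, and suppose $v\in E$ has $s=\varphi(v)\in T\setminus E$. By (†), every member of $E$ has an invisible edge into $s$, and $E\cup\mathrm{pa}(E)\subseteq\mathrm{pa}(s)$. If also $v'\in E$ has $s'=\varphi(v')\in T\setminus E$, the same holds for $s'$, so $s'=s$ by the choice of $\varphi$.

Thus $E$ points to at most one other district $E'$. That district contains a vertex later than all of $E$, and $E\cup\mathrm{pa}(E)\subseteq E'\cup\mathrm{pa}(E')$. The districts merged into one district of $G[T]$ therefore form a tree directed towards a root, and the root's clique contains the cliques of all the others. The augmented graph is unchanged. □

**Theorem 1 (identification given a MAG).** *In the setting of Section 2.1, $P_x(y)$ is identifiable from $M$ and $\mathcal Z$ if and only if, for each district $S$ of $M[D]$, there is a $Z\in\mathcal Z$ such that*

1. *$Z\cap S^*=X\cap S^*$, and*
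2. *$V\setminus Z$ reduces to $S$ in $M$.*

*The condition can be checked in time polynomial in $|V|$ and $|\mathcal Z|$.*

*Proof:* Suppose the condition holds. By Lemma 1, the procedure computes $q_Z[S]=q_X[S]$ from the data, in a way that depends only on $M$. Multiplying over $S$ and summing over $D\setminus Y$ gives $P_x(y)$.

Suppose it fails for $S$, and take $G$ from Lemma 2. The set $S'=S^*\setminus X$ lies in $D$ and is bi-connected in $G$. All new edges lie in $S^*$, so by (†) it is a district of $G[D]$.

Assume that $V\setminus Z$ reduces to $S'$ in $G$ for some $Z\in\mathcal Z$. Then $Z$ misses $S'$. It contains every $v\in X\cap S^*$, since otherwise $S'\cup\{v\}$ is an obstruction. So condition 1 holds, and condition 2 must fail through some obstruction $F$ in $M$. Now $F\setminus S$ contains a spouse of a member of $S$, and that spouse lies outside $D$. Hence $F\cup S'$ is an obstruction for $S'$ in $G$, a contradiction.

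By Proposition 1, the effect is not identifiable even from $G$. Finally, visibility and reduction are checked by polynomially many graph searches. □

## 4 IDENTIFICATION W.R.T. PAGs

A PAG may leave the direction between two variables $Y$ and $W$ open. One DAG then says which experiments share $P(w)$ and which share $P(y\mid w)$. Another says which share $P(y)$ and which share $P(w\mid y)$. Data that fit both DAGs satisfy all four kinds of constraint. We first show that the consequences of such constraints are undecidable, and then encode them in a PAG.

### 4.1 AGREEMENT AMONG TWO-WAY TABLES

**Definition 3 (agreement system).** A *table* is a strictly positive joint distribution of two finite-valued variables $Y$ and $W$. An *agreement system* is a finite list of statements about unknown tables with common ranges. Each statement says that two tables agree on one of four *aspects*: the marginal of $Y$, the marginal of $W$, the conditional $Y|W$, or the conditional $W|Y$.

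We reach agreement systems through two intermediate kinds of system. In both, the unknowns live on an unspecified finite set $\Omega$. They are strictly positive functions, distributions and stochastic matrices. Functions are column vectors and distributions are row vectors. We write $f\cdot g$ for a pointwise product and $\langle\rho,f\rangle$ for a mean.

A *product system* is a finite list of equations of the forms $f=g\cdot h$ and $f=Tg$.

**Lemma 3.** *From an instance of Post's correspondence problem one can compute a product system, with a distinguished unknown $f_0$, that has a solution with $f_0$ nonconstant if and only if the instance is solvable.*

*Proof:* The instance assigns to each letter $a$ two strings over the digits $\{1,2\}$. For a word $s$, let $\ell$ and $r$ be the integers whose decimal expansions are the two concatenations. A solution is a nonempty word with $\ell=r$. We linearize this in the manner familiar from probabilistic automata (see Blondel and Canterini 2003).

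Appending $a$ to $s$ multiplies the row vector
$$(1,\ \ell,\ r,\ \ell^2,\ \ell r,\ r^2,\ [s\text{ is empty}])$$
by a nonnegative integer matrix $N_a$. Let $\alpha=(1,0,0,0,0,0,1)$ and $\beta=(-1,0,0,2,-4,2,2)^\top$. Put $F(s)=\alpha N_s\beta$, where $N_s$ is the product along $s$. Then $F$ equals $1$ on the empty word and $2(\ell-r)^2-1$ on other words. So it is negative on solutions and positive elsewhere.

For a real function $\xi$ and a stochastic matrix $T$, write $T[\xi]=\log(Te^{\xi})$. This map does not increase sup-norm distances, and $T[\xi]\ge T\xi$ by Jensen's inequality. Let $K$ be an integer exceeding every row sum of $\sum_aN_a$. Consider real functions $\zeta,\eta,\xi_1,\dots,\xi_7$ and positive stochastic matrices $T_a,T',T''$ satisfying
$$K\xi_i=\beta_i\zeta+\sum_{a,j}N_a(i,j)\,T_a[\xi_j],\tag{4}$$
$$\zeta=T'[\eta]+T'[-\eta],\tag{5}$$
$$T''[\alpha\xi]=0,\tag{6}$$
where $\alpha\xi=\sum_i\alpha_i\xi_i$. All coefficients are integers. Exponentiating and naming intermediate terms therefore gives a product system, in which the constant $1$ is defined by $f=f\cdot f$. Let $f_0=e^\zeta$.

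Suppose the instance is unsolvable. Jensen's inequality and (5) give $\zeta\ge0$. Apply it also to (4) and iterate, using $N_a\ge0$. The remainder tends to zero by the choice of $K$, so
$$\alpha\xi\ \ge\ \sum_sK^{-|s|-1}F(s)\,T_s\zeta.\tag{7}$$
All terms are nonnegative, and the empty word contributes $\zeta/K$. Then (6) gives $0\ge T''\zeta$. Since $T''$ is strictly positive, $\zeta=0$.

Suppose instead that $a_1\cdots a_n$ is a solution. Take $\Omega=\{0,\dots,n,\bot\}$. For the moment let $T_a$ be deterministic: it sends $i-1$ to $i$ if $a=a_i$, and every other state to $\bot$. Let $\zeta$ be the indicator of $n$. Equation (4) is now linear, and its solution satisfies (7) with equality. Thus $\alpha\xi$ is negative at $0$ and positive at $n$.

Equation (4) defines $\xi$ as the fixed point of a uniform contraction that depends continuously on $\zeta$ and the $T_a$. The two signs therefore survive when we perturb the $T_a$ to strictly positive matrices and add a small positive constant to $\zeta$. Some positive distribution then gives $e^{\alpha\xi}$ mean $1$. Using it for every row of $T''$ satisfies (6).

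For (5), let $\eta$ equal $L$ at one state and $0$ elsewhere. A row of $T'$ with weight $t$ on that state gives the value
$$\log\bigl(1+t(1-t)(e^L+e^{-L}-2)\bigr).$$
For large $L$, this takes every value in $(0,\max\zeta]$ as $t$ ranges over $(0,1)$. So the system has a solution with $\zeta$ nonconstant. □

Ratios of distributions determine functions only up to normalization, whereas the argument above depends on exact constants. The next lemma recovers them. A *scale-free system* is a finite list of conditions of the forms
$$\text{(S1) }\ \sigma=\rho T,\qquad\text{(S2) }\ f\propto Tg,\qquad\text{(S3) }\ \sigma\propto\rho\cdot f,$$
where $\rho$ and $\sigma$ are distributions.

**Lemma 4.** *From a product system and an unknown $f_0$ one can compute a scale-free system, with distinguished distributions $\pi,\pi'$, that has a solution with $\pi\ne\pi'$ if and only if the product system has one with $f_0$ nonconstant.*

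*Proof:* Temporarily allow *mean equations* $\langle\rho,f\rangle=\langle\sigma,g\rangle$ and $\langle\rho,f\rangle=1$. Impose $\pi'\propto\pi\cdot f_0$, so that $\pi\ne\pi'$ says that $f_0$ is nonconstant. Auxiliary unknowns below are new for each equation.

The equation $f=Tg$ is expressed by
$$f\propto Tg,\qquad\sigma=\pi T,\qquad\langle\pi,f\rangle=\langle\sigma,g\rangle.$$

For $f=g\cdot h$, impose $\sigma\propto\pi\cdot g$, $\tau\propto\sigma\cdot h$ and $\tau\propto\pi\cdot f$. These give $f\propto g\cdot h$, and equality amounts to
$$\langle\pi,f\rangle=\langle\pi,g\rangle\langle\sigma,h\rangle.\tag{8}$$
Introduce functions $e,e'$, made proportional by $\tau'\propto\pi\cdot e$ and $\tau'\propto\pi\cdot e'$, and impose
$$\langle\rho_1,e\rangle=1,\quad\langle\rho_2,e\rangle=\langle\pi,g\rangle,\quad\langle\rho_1,e'\rangle=\langle\sigma,h\rangle,\quad\langle\rho_2,e'\rangle=\langle\pi,f\rangle.$$
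These imply (8). Conversely, given (8) and $|\Omega|\ge2$, they can be met by taking $e'=\langle\sigma,h\rangle e$, with $1$ and $\langle\pi,g\rangle$ strictly between the extreme values of $e$.

It remains to eliminate the mean equations. Add one function $k$ and one distribution $\kappa$. For every other function $f$, add a matrix $U_f$ and the condition $f\propto U_fk$. Replace $\langle\rho,f\rangle=\langle\sigma,g\rangle$ by the two conditions $\tau=\rho U_f$ and $\tau=\sigma U_g$, with $\tau$ new. Replace $\langle\rho,f\rangle=1$ by $\kappa=\rho U_f$.

In any solution of the resulting system, rescale $k$ so that $\langle\kappa,k\rangle=1$, and rescale each $f$ to equal $U_fk$. This preserves (S1)–(S3) and makes the mean equations true.

Conversely, take a solution with mean equations and $|\Omega|\ge2$. Let $k$ take a large value at one state $\omega$ and a single small positive value elsewhere, so that $1$ and all values of the other functions lie strictly between them. For $t$ between these two values, let $\lambda_t$ be the distribution that is uniform off $\omega$ and has $\langle\lambda_t,k\rangle=t$. It is positive and affine in $t$.

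Put $\kappa=\lambda_1$, and let row $u$ of $U_f$ be $\lambda_{f(u)}$. Then $U_fk=f$ and $\rho U_f=\lambda_{\langle\rho,f\rangle}$, so all the new conditions hold. □

**Lemma 5.** *From a scale-free system with distinguished $\pi,\pi'$ one can compute an agreement system with two distinguished tables, such that it has a solution in which their $Y$-marginals differ if and only if the scale-free system has one with $\pi\ne\pi'$. In that case $Y$ and $W$ may be given the same range.*

*Proof:* The set $\Omega$ will be the range of $Y$. Represent each distribution by the $Y$-marginal of a table. Fix one more table, with $Y$-marginal $\mu$, and represent each function $f$ as $\mu_f/\mu$, where $\mu_f$ is the $Y$-marginal of its own table. Represent each matrix $T$ by two tables $L,R$ that agree on $W$, through
$$T(y,y')=\sum_wL(w\mid y)\,R(y'\mid w).$$

When building tables from a solution, we give $W$ the range $\Omega$ and take $\mu_f\propto\mu\cdot f$. We also use a positive stochastic matrix $J$ as close to the identity as needed. Then $J^{-1}T$ is positive and stochastic. So $T$ is represented by $L(y,w)=\mu(y)J(y,w)$ and $R(y',w)=L(w)\,(J^{-1}T)(w,y')$.

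*Condition (S3).* Introduce tables $R_{00},R_{10},R_{01},R_{11}$ whose $Y$-marginals are declared to be $\mu,\mu_f,\rho,\sigma$. Require $R_{0j},R_{1j}$ to agree on $W|Y$, and $R_{i0},R_{i1}$ to agree on $Y|W$.

The ratio $R_{11}R_{00}/(R_{01}R_{10})$ then equals $(\sigma/\rho)/(\mu_f/\mu)$, a function of $y$ alone. It is also a function of $w$ alone. Hence it is constant, which is (S3). Conversely, if (S3) holds, take
$$R_{ij}(y,w)\propto\mu(y)J(y,w)f(y)^ih(w)^j,\qquad h=J^{-1}(\rho/\mu)>0.$$

*Condition (S1).* Introduce tables $L',R'$ with $Y$-marginals $\rho,\sigma$ that agree on $W$. Require $L'$ to agree with $L$ on $W|Y$, and $R'$ to agree with $R$ on $Y|W$. Such tables exist exactly when $\sigma=\rho T$.

*Condition (S2).* Introduce tables $L',R'$ that agree on $W$. Require $L'$ to agree with $L$ on $Y|W$, and $R'$ to agree with $R$ on $W|Y$. Using the encoding of (S3), also require
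$$R'(y)\propto R(y)g(y),\qquad L'(y)\propto L(y)f(y).$$
All but the last requirement are met by exactly one pair of tables:
$$R'(y',w)\propto R(y',w)g(y'),\qquad L'(y,w)\propto L(y,w)\sum_{y'}R(y'\mid w)g(y').$$
Here $L'(y)\propto L(y)\,(Tg)(y)$. The last requirement is therefore equivalent to (S2). □

### 4.2 ENCODING AN AGREEMENT SYSTEM IN A PAG

Take two *core* vertices $Y,W$ and four disjoint *groups* $A,B,C,D$ of further vertices. Let $\mathcal U$ be the undirected graph formed by the four cliques
$$A\cup\{Y\},\qquad B\cup\{W\},\qquad C\cup\{Y,W\},\qquad D\cup\{Y,W\}.$$
Orient it along the order $B,W,C,Y,D,A$, or along the order $A,Y,D,W,C,B$. Neither DAG has an unshielded collider, so in both the d-separations are the separations of $\mathcal U$. Let $\mathcal P$ be their PAG. It is $\mathcal U$ with circles at both ends of every edge.

In the next lemma we fix one value for each non-core variable, and $Z$ ranges over sets of non-core variables, set to those values.

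**Lemma 6.** *Every DAG represented by $\mathcal P$ has at least one of the following types, for some $\Gamma\in\{C,D\}$.*

1. *Type (joint, $\Gamma$): $P_z(y,w)$ depends only on $Z\cap\Gamma$.*
2. *Type $(Y,\Gamma)$: $P_z(y)$ depends only on $Z\cap A$, and $P_z(w\mid y)$ only on $Z\cap\Gamma$.*
3. *Type $(W,\Gamma)$: $P_z(w)$ depends only on $Z\cap B$, and $P_z(y\mid w)$ only on $Z\cap\Gamma$.*

*In case 2 all observed proper ancestors of $Y$ lie in $A$. In cases 1 and 3 none does.*

*Proof:* Let $G$ be the diagram and $M$ its MAG, which has skeleton $\mathcal U$ and no unshielded collider. Name the core vertices $F$ and $S$ so that $S\notin\mathrm{An}(F)$.

The parents of $F$ in $M$ are pairwise adjacent, so they lie in one group $\Gamma_0$. Different groups are not adjacent, so all proper ancestors of $F$ lie in $\Gamma_0$.

The edge between $F$ and $S$ is into $S$. The non-core vertices with an edge into $S$ are therefore adjacent to $F$ and to one another, and lie in one group $\Gamma\in\{C,D\}$. Consequently
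$$T_1=\mathrm{An}(F)\subseteq\Gamma_0\cup\{F\},\qquad T_2=\mathrm{An}(S)\setminus T_1\subseteq\Gamma\cup\{S\}.$$

If $F$ has no parent, we are in case 1. If it has a parent in $C$ or $D$, that parent has an edge into $S$. Then $\Gamma_0=\Gamma$, and we are again in case 1.

Otherwise $F$ has a parent in $G$ belonging to $\Gamma_0$, which is $A$ if $F=Y$ and $B$ if $F=W$. Vertices nonadjacent in $\mathcal U$ are m-separated by all the others. So each district of $G$, together with its parents, is a clique of $\mathcal U$. In particular, no edge joins $\Gamma_0$ to $T_2$, and the district of $F$ lies in $\Gamma_0\cup\{F\}$.

The distribution of $(T_1\cup T_2)\setminus Z$ under the intervention is thus $Q[T_1\setminus Z]\,Q[T_2\setminus Z]$. The first factor involves only $T_1$. The second involves only $T_2\cup\{F\}$, and sums to one over $T_2\setminus Z$. This gives case 2 or case 3. □

We can now state the main result.

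**Theorem 2 (identification given a PAG).** *In the setting of Section 2.1, it is undecidable whether $P_x(y)$ is identifiable from a given PAG and a given design. More precisely, the set of identifiable instances is $\Pi^0_1$-complete. Hardness holds already for instances in which:*

1. *$X$ and $Y$ are single variables, and every edge mark is a circle;*
2. *the design includes passive observation, and each experiment sets at most four variables;*
3. *in every represented DAG, the effect is identified by one application of Pearl's rule 3.*

*The theorem also holds if models are required to have an observational distribution that is faithful to the PAG.*

*Proof:* Non-identifiability is semi-decidable. Enumerate pairs of represented DAGs and finite ranges for their variables. For each choice, the existence of a counterexample, faithful or not, is a decidable sentence of real arithmetic.

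For hardness, start with an instance of Post's correspondence problem, whose solvability is undecidable (Post 1946) and indeed $\Sigma^0_1$-complete. Lemmas 3–5 give an agreement system with tables $R_4,R_5,\dots$ that implies $R_4(y)=R_5(y)$ exactly when the instance is unsolvable. We may assume that no chain of agreements on $Y$ links $R_4$ to $R_5$, since such cases are trivial.

*The instance.* Add four tables, with these statements:

- $R_0$ and $R_2$ agree with $R_4$ on $Y$, and $R_1$ and $R_3$ agree with $R_5$ on $Y$;
- $R_0$ and $R_1$ agree on $Y|W$;
- $R_2$ and $R_3$ agree on $W$ and on $W|Y$.

Any solution in which $Y$ and $W$ have the same range extends to the enlarged system. In $R_2$ and $R_3$, make $W$ uniform and independent of $Y$. In $R_0$ and $R_1$, let $Y|W$ be a positive stochastic matrix $J$ near the identity. A prescribed $Y$-marginal $\rho$ then comes from the positive $W$-marginal $\rho J^{-1}$. So the enlarged system implies $R_0(y)=R_1(y)$ exactly when the Post instance is unsolvable.

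For each aspect, the statements generate an equivalence relation on the tables. Create one vertex for each class other than the class of $R_0$. The aspects $Y$, $W$, $Y|W$ and $W|Y$ supply the groups $A$, $B$, $C$ and $D$, respectively.

Let $Z_i$ be the set of vertices for the classes of $R_i$. It has at most one vertex in each group, and $Z_0=\emptyset$. The design is $\{Z_i\}$, and $X$ is the single vertex in $Z_1\cap A$. Properties 1 and 2 hold.

Assign each represented DAG its type from Lemma 6. Rule 3 permits inserting or deleting interventions on non-ancestors of $Y$. Hence
$$P_x(y)=\begin{cases}P_{z_1}(y)&\text{for type }(Y,\Gamma),\\ P(y)&\text{for the other types,}\end{cases}\tag{9}$$
where $z_1$ is any value of $Z_1$ extending $x$. This is property 3. We show that the effect is identifiable exactly when the system implies $R_0(y)=R_1(y)$.

*If the implication holds.* Take two models with the same data. Fix values for the non-core variables, and put $R_i=P_{z_i}(y,w)$. By (9), we need only consider a first model of type $(Y,\Gamma)$ and a second of type (joint, $\Gamma'$) or $(W,\Gamma')$. We must prove $R_0(y)=R_1(y)$. The first model makes all the agreements on $Y$ true. There are four cases.

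- If $\Gamma'=D$, then $R_2=R_3$, because $Z_2$ and $Z_3$ coincide on $B\cup D$. So $R_0(y)=R_2(y)=R_3(y)=R_1(y)$.
- If the second type is (joint, $C$), then $R_0=R_1$, because $Z_0$ and $Z_1$ coincide on $C$.
- If the types are $(Y,C)$ and $(W,C)$, then $R_0$ and $R_1$ share both conditionals. Their ratio is a function of $y$ alone and of $w$ alone, so $R_0=R_1$.
- If the types are $(Y,D)$ and $(W,C)$, every statement of the system is true, and the implication applies.

*If the implication fails.* Take a solution with $R_0(y)\ne R_1(y)$. We build two models.

For the first, orient $\mathcal U$ along $B,W,C,Y,D,A$. Give each of the sets $B\cup\{W\}$, $C\cup\{Y\}$, $D$ and $A$ its own latent parent. Each district together with its parents is a clique of $\mathcal U$. So the latent variables change no augmented graph, and $\mathcal P$ represents this DAG.

Let $N$ be a large integer. For each non-core $v$, its latent parent carries an independent coordinate $u_v$, uniform on $\{1,\dots,N\}$, which $v$ copies. Say that $v$ *deviates* if $v\ne u_v$.

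The variable $W$ is drawn from $R_0(w)$ unless exactly one member of $B$ deviates. If that member is the class of $R_i$, then $W$ is drawn from
$$\frac{N\,R_i(w)-R_0(w)}{N-1}.$$
This depends only on the class, and is a distribution for large $N$. The variable $Y$ is drawn by the same rule, with $C$ and the conditionals $R_i(y\mid w)$ in place of $B$ and the marginals $R_i(w)$.

Under any setting of $Z_i$, its members deviate independently with probability $1-1/N$, and no other variable deviates. So $(Y,W)$ has distribution $R_i$. The remaining variables are uniform and independent of everything else.

The second model is the mirror image, exchanging $Y$ with $W$, $A$ with $B$, and $C$ with $D$. It has the same data, and both models are positive. By (9), $P_x(y)$ is $R_0(y)$ in the first and $R_1(y)$ in the second. The effect is not identifiable.

*Faithfulness.* Let $P'$ be a positive discrete distribution whose independences are exactly the separations of $\mathcal U$. One exists because almost all parameters of a discrete DAG model are faithful (Meek 1995). Give every observed variable a second coordinate, generated independently of the first coordinates and jointly distributed as $P'$. In the first model use
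$$P'(B,W)\,P'(C,Y\mid W)\,P'(D\mid Y,W)\,P'(A\mid Y),$$
and in the second use the mirror factorization.

Each factor can be generated from the corresponding latent variable and the core variables conditioned on, without reading any non-core variable. Our interventions therefore leave the remaining second coordinates with their $P'$-marginal in both models. The models still have the same data and different effects. Their observational distribution is now a product with $P'$ as one factor, so it has every dependence of $P'$ and is faithful. □

**Corollary 7.** *Consider any calculus with finite, mechanically checkable derivations that certifies only identifiable effects, given a PAG and a design. It fails to certify infinitely many identifiable instances having properties 1–3 of Theorem 2.*

*Proof:* The certified instances can be enumerated. If only finitely many such instances were missed, the reduction above would let us enumerate the unsolvable instances of Post's problem. □

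## 5 ILLUSTRATION

A small example shows how experiments lead beyond derivations that every DAG accepts. Let the PAG consist of three triangles $\{X,Y,Z_i\}$, $i=1,2,3$, with circles everywhere. We have observational data and the three experiments $\{X,Z_i\}$, and we want $P_x(y)$.

Suppose the MAG is known to follow the order $Z_1,X,Y,Z_2,Z_3$. The relevant districts are $\{Z_1\}$ and $\{Y\}$, with $\{Y\}^*=\{Z_1,X,Y\}$. The experiment $\{X,Z_2\}$ meets the conditions of Theorem 1 for both.

Now suppose only the PAG is known. The $Z_i$ are pairwise nonadjacent and there are no unshielded colliders, so at most one of them is an ancestor of $Y$. At least two of the numbers $t_i=P_{x,z_i}(y)$ therefore equal $P_x(y)$, and
$$P_x(y)=\operatorname{median}(t_1,t_2,t_3).$$

No single expression built from the data by sums, products and quotients is correct in all represented DAGs. To see this, let $Y$ be binary and use the deviation mechanism of Theorem 2 on one triangle, with $Y$ responding to $X$ and $Z_i$. This realizes every $(t_1,t_2,t_3)$ near $(\frac12,\frac12,\frac12)$ with two equal entries, while the observational distribution and all other variables stay uniform. Such an expression would be differentiable at the centre. It would be constant along each coordinate direction and yet increase along the diagonal, which is impossible.

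Here a majority vote settles the disagreement among the DAGs. Corollary 7 says that no effective collection of further principles settles every identifiable case.

## 6 CONCLUSION

With arbitrary experiments, identifiability is decidable in polynomial time when a MAG is given, and undecidable when only a PAG is given. In the hard instances, identification within each DAG is trivial. What cannot be decided is whether two DAGs that fit the same data must give the same answer.

Three features of Definition 1 delimit the negative result. First, the ranges are finite but unbounded, and the proof needs this: the range of $Y$ grows with the length of a solution to Post's problem. Second, all positive models count, as in the classical completeness theorems. Our counterexamples can have faithful observational distributions, but their experimental data satisfy the invariances of two DAGs at once, so the theorem says nothing about generic identifiability. Third, the data may determine the effect in any way, including by cases. We have not shown that the existence of a single rational formula is undecidable.

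It would be useful to know which PAGs and designs admit a complete method. The circle edges in our instances form a graph with only four maximal cliques, so bounding that number is of little help. Bounding the size of the cliques, or allowing only experiments on single variables, is not excluded by our construction.

## References

Blondel, V. D., and V. Canterini (2003). Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems* 36.

Chen, L., and J. M. Mooij (2026). Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301.

Huang, Y., and M. Valtorta (2006). Pearl's calculus of intervention is complete. *UAI*.

Jaber, A., A. Ribeiro, J. Zhang, and E. Bareinboim (2022). Causal identification under Markov equivalence: calculus, algorithm, and completeness. *NeurIPS*.

Jaber, A., J. Zhang, and E. Bareinboim (2019). Causal identification under Markov equivalence: completeness results. *ICML*.

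Kivva, Y., E. Mokhtarian, J. Etesami, and N. Kiyavash (2022). Revisiting the general identifiability problem. *UAI*.

Kivva, Y., A. Novik, and N. Kiyavash (2026). On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916.

Kühne, L., and G. Yashfe (2022). On entropic and almost multilinear representability of matroids. arXiv preprint.

Lee, S., J. Correa, and E. Bareinboim (2019). General identifiability with arbitrary surrogate experiments. *UAI*.

Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory* 69.

Li, C. T. (2024). A pair of Bayesian network structures has undecidable conditional independencies. arXiv preprint.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.

Pearl, J. (1995). Causal diagrams for empirical research. *Biometrika* 82.

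Post, E. (1946). A variant of a recursively unsolvable problem. *Bulletin of the American Mathematical Society* 52.

Richardson, T. (2003). Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics* 30.

Richardson, T., and P. Spirtes (2002). Ancestral graph Markov models. *Annals of Statistics* 30.

Shpitser, I., R. Evans, and T. Richardson (2018). Acyclic linear SEMs obey the nested Markov property. *UAI*.

Shpitser, I., and J. Pearl (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.

Tian, J., and J. Pearl (2003). On the identification of causal effects. Technical Report R-290-L, UCLA.

Zhang, J. (2007). Generalized do-calculus with testable causal assumptions. *AISTATS*.
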